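\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\w}{\mathrm{W}}
\newcommand{\ui}{\mathrm{U}_i}
\newcommand{\G}{\mathrm{G}}
\newcommand{\aopt}{a^{\mathrm{opt}}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cut}{\mathrm{cut}}

\title{Network Geometry and the Worst-Case Cost of Misalignment\\ in Log-Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that share an objective but evaluate it with private errors need not play a potential game, and the standard welfare guarantees for such systems deteriorate as agents are added. We study the worst-case welfare loss per agent of log-linear learning, the usual noisy best response process, uniformly in the number of agents. We assume that the welfare is a sum of local terms, that each agent has bounded influence and at most $q$ actions, and that each agent misjudges the effect of its own moves by at most $\delta$. On $d$-dimensional lattices with $d\ge2$, and on planar networks with $d=2$, the worst time-averaged loss at rationality $b$ over $T$ updates per agent is of order
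\[
\min\Big\{1,\ \frac1b+\Big(\frac b\Lambda\Big)^{1/(d-1)}\Big\},\qquad \Lambda=\log\min\{1/\delta,T\}.
\]
Thus a misalignment of $\delta$ costs as much as a deadline of $1/\delta$, and the best achievable loss is of order $\Lambda^{-1/d}$. More generally, for every width profile, a function that records how easily a network can be cut into thin pieces, we find the best worst-case loss up to constant factors. With only a degree bound, the worst-case loss stays above a constant for every $\delta>0$ and every $b$. The upper bounds hold for every fixed $q$. The lower bounds require $q\ge256$ and use errors that may depend on the whole joint action.
\end{abstract}

\section{Introduction}
\label{sec:int}

A common way to control a distributed system is to give every agent the system objective as its utility and let the agents adapt. If they follow a noisy best response process, known as \emph{log-linear learning}, then long-run play concentrates on optimal joint actions as the noise vanishes \cite{blume,ms}. This conclusion rests on exact agreement about the objective. In practice each agent works from its own measurements, so its utility is slightly \emph{misaligned} with the welfare. Best responses may then cycle, and the stationary distribution of the noisy process loses its closed form.

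Konda, Chandan, and Marden \cite{kcm} studied this situation through the sink equilibria \cite{gmv} of the best response process. For $n$ agents with relative misalignment $\beta$, they showed that sink equilibria retain the smoothness guarantee of the aligned game up to an error of order $\beta n$. They identified the dependence on $n$ as the main issue left open. It is not specific to their method. The bounds for log-linear learning in \cite{cop,mok} multiply the misalignment by a factor that is exponential in $n$.

\textbf{Can slightly misaligned agents achieve nearly optimal welfare, however many of them there are?} We show that they can under log-linear learning, provided that their interactions can be cut into small pieces at a small cost, as in typical spatial problems. A degree bound alone does not suffice. \textbf{How closely must the agents then agree?} Our main results answer this up to constant factors, in the worst case over games with bounded influence and a fixed, sufficiently large number of actions. On a $d$-dimensional lattice, a loss of $\varepsilon$ per agent is achievable with agreement to order $\varepsilon^{-d}$ bits, and this order is necessary. On planar networks the answer is $\varepsilon^{-2}$ bits. Theorem~\ref{thm:profile} gives the answer for an arbitrary width profile, and Theorem~\ref{thm:lattice} gives the full dependence on the noise level and the time horizon for lattices and planar networks. The lower bounds are the harder part. At the relevant noise levels, random mistakes are far more likely than $\delta$, so a harmful instance must accumulate tiny biases while tolerating frequent faults. These instances use errors that can depend on the entire joint action, as the misalignment models of \cite{kcm,cop} allow.

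We briefly describe the closest earlier work. Candogan, Ozdaglar, and Parrilo \cite{cop} showed that the stochastically stable states of a game at distance $\delta$ from a potential game maximize the potential up to $4\delta(|\ac|-1)$, where $|\ac|$ is the number of joint actions. Finite-time bounds with corrupted utilities were given in \cite{mok}. Brown, Borowski, and Marden \cite{bbm} showed that ignoring one weakly coupled agent can make stochastically stable states arbitrarily poor. Perturbation bounds for Gibbs samplers under strong spatial mixing appear in \cite{lsz}; we make no mixing assumption. For coordination games, network geometry was related to the speed of logit dynamics in \cite{mosa} and to the efficiency of local coordination in \cite{hrt}. Our upper bound combines three known ideas: relative entropy dissipation \cite{holley}, which was applied to optimization by slowly mixing chains in \cite{lmrrw}; the cutwidth bound for Glauber dynamics \cite{bkmp}; and optimization by separators \cite{lt}. Our lower bound borrows its intuition from the weakly asymmetric exclusion process \cite{dps}, and it uses canonical paths \cite{js}. We are not aware of earlier matching bounds for planar networks or for lattices of dimension two or more.

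Section~\ref{sec:model} sets up the model and revisits the two applications of \cite{kcm}. Section~\ref{sec:results} states the main results and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes. The geometric estimates and the proofs for the applications are in the Appendix.

\section{Preliminaries}
\label{sec:model}

There are $n$ agents. Agent $i$ has an action set $\ac_i$ with at most $q$ elements, where $q\ge2$, and $\ac=\ac_1\times\dots\times\ac_n$. The welfare is a sum of \emph{terms}, each depending on the actions of a nonempty set $e$ of agents and having a \emph{weight} $\omega_e$:
\begin{equation}
\label{eq:welfare}
\w(a)=\sum_e w_e(a_e),\qquad 0\le w_e\le\omega_e,\qquad \sum_{e\ni i}\omega_e\le1\ \text{ for all } i.
\end{equation}
The last condition fixes the scale. It implies that one agent can change $\w$ by at most $1$, and that $0\le\w\le\sum_e|e|\omega_e\le n$. Let $\aopt$ maximize $\w$. A game is \emph{on a graph} if every term corresponds to a vertex or an edge of that graph.

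\begin{defn}
In a game $\G$ with utilities $\ui:\ac\to\R$, the \emph{misalignment} $\delta_i$ of agent $i$ is the largest change in $\ui-\w$ caused by a change of $a_i$ alone. The game is \emph{$\delta$-misaligned} if $\delta_i\le\delta$ for all $i$.
\end{defn}

This is the distance used in \cite{cop}. A game that is $\beta$-arithmetically misaligned in the sense of \cite{kcm} has $\delta_i\le2\beta\w(\aopt)$. In the examples below, $\delta_i$ is bounded independently of $n$.

In \emph{log-linear learning} with rationality $b>0$, a uniformly random agent $i$ is selected at each step. It chooses $a_i$ with probability proportional to $e^{b\ui(a_i,a_{-i})}$. Letting $b\to\infty$ recovers the best response rule. For finite $b$ the chain $(a^t)$ has a unique stationary distribution, which takes the place of the sink equilibria. We measure performance over $T$ updates per agent by the loss per agent,
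\[
\Loss_T(\G,b)=\max_{a^0\in\ac}\ \frac1n\Big(\w(\aopt)-\frac1{nT}\sum_{t<nT}\Ex\,\w(a^t)\Big).
\]
For $T=\infty$, the time average is replaced by the stationary expectation. Drawing $a^0$ from the stationary distribution shows that $\Loss_\infty\le\Loss_T\le1$. When $\w(\aopt)\ge cn$, the agents obtain at least a fraction $1-\Loss_T/c$ of the optimal welfare.

The geometry of the interactions enters through the following definition.

\begin{defn}
Let $\ell\ge1$ be an integer and let $\kappa\ge1$. The welfare is \emph{$(\ell,\kappa)$-decomposable} if the agents can be partitioned into blocks of size at most $\ell\kappa$ such that:
\begin{enumerate}
\item[(i)] the terms that meet more than one block satisfy $\sum|e|\omega_e\le n/\ell$;
\item[(ii)] each block can be ordered so that, for every prefix, the terms that meet both the prefix and the rest of the block have total weight at most $\kappa$.
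\end{enumerate}
A nondecreasing function $\kappa:\{1,2,\dots\}\to[1,\infty]$ is a \emph{width profile} of the game if the welfare is $(\ell,\kappa(\ell))$-decomposable for every $\ell$. The value $\infty$ imposes no condition.
\end{defn}

This is a quantitative, weighted form of hyperfiniteness. Games on finite subgraphs of $\Z^d$ have profile $O(\ell^{d-1})$, and games on planar graphs of any degree have profile $O(\ell)$; see Lemma~\ref{lem:geom} in the Appendix. We now consider spatial versions of the two applications in \cite{kcm}.

\begin{ex}[Ecological Monitoring]
\label{ex:env}
Sensors are based in the plane, with at most $\Delta$ in any unit square. Each action of a sensor covers a set of sites within distance $1/2$ of its base. Site $r$ has value $v_r\ge0$, and the sites within reach of any one sensor have total value at most $1$. The welfare is the total value covered. Sensor $i$ computes its utility in the same way from estimates $v^i_r$. These are drawn once, from any joint distribution with $\Ex(v_r^i-v_r)^2\le\delta^2v_r^2$.

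\begin{prop}
\label{prop:ex1}
For $0<\delta\le1/2$ there is a rationality $b$ such that $\Ex\,\Loss_T(\G,b)\le C/\sqrt{\log(1/\delta)}$ for all $T\ge1/\delta$. Here $C$ depends only on $q$ and $\Delta$.
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}
\end{ex}

\begin{ex}[Radio Signalling]
\label{ex:radio}
Transmitters sit at distinct points $x_j\in\Z^2$ and choose among $q$ channels. The welfare is the interference avoided, $\w(a)=\sum_{j,k:\,a_j\ne a_k}w_{jk}$. We assume that $\sum_k(w_{jk}+w_{kj})\le1$ and that $0\le w_{jk}\le A|x_j-x_k|^{-p}$ for some $A>0$ and $p>3$, so all pairs may interact. Agent $i$ computes its utility from estimates $w^i_{jk}\in[\alpha w_{jk},\alpha^{-1}w_{jk}]$, where $2/3\le\alpha<1$.

\begin{prop}
\label{prop:ex2}
Let $\delta=\alpha^{-1}-1$. There is a rationality $b$ such that $\Loss_T(\G,b)\le C/\sqrt{\log(1/\delta)}$ for all $T\ge1/\delta$. Here $C$ depends only on $q$, $A$, and $p$.
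\end{prop}
\begin{proof}
See the Appendix.
\end{proof}
\end{ex}

\section{Main Results}
\label{sec:results}

We begin with a guarantee in which the number of agents does not appear. It needs only the mean square misalignment.

\begin{prop}
\label{prop:upper}
Suppose that the welfare is $(\ell,\kappa)$-decomposable, and let $\bar\delta^2=\frac1n\sum_i\delta_i^2$. For all $b>0$ and $1\le T\le\infty$,
\begin{equation}
\label{eq:upper}
\Loss_T(\G,b)\le\frac2\ell+\frac{2\log q}b+2\ell^2\kappa^2e^{4b\kappa}\Big(b^2\bar\delta^2+\frac{b+\log q}T\Big).
\end{equation}
\end{prop}

\begin{proof}
Let $\mu\propto e^{b\w}$. For a set $B$ of agents, write $\mu_B$ and $\Var_B$ for the expectation and variance under $\mu$ given $a_{-B}$. For a distribution $\sigma$ on $\ac$, set
\[
I_i(\sigma)=\Ex_{a\sim\sigma}\,\KL\big(\sigma(\cdot\mid a_{-i})\,\|\,\mu(\cdot\mid a_{-i})\big).
\]
The first lemma shows that the process is close to $\mu$ at the level of single agents.

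\begin{lemma}
\label{lem:entropy}
Let $\sigma_t$ be the law of $a^t$. The average of $I_i(\sigma_t)$ over all $i$ and all $t<nT$ is at most $b^2\bar\delta^2+(b+\log q)/T$. For the stationary law, the average over $i$ is at most $b^2\bar\delta^2$.
\end{lemma}
\begin{proof}
Fix $i$ and $a_{-i}$. Let $p_y$ be the law on $\ac_i$ proportional to $\mu(\cdot\mid a_{-i})e^{y(\ui-\w)}$, so that agent $i$ samples from $p_b$. Then
\[
\KL(p_b\|p_0)=\int_0^b y\,\Var_{p_y}(\ui-\w)\,dy\le b^2\delta_i^2/8.
\]
An update of agent $i$ preserves the law of $a_{-i}$. By the chain rule, it changes $\KL(\sigma\|\mu)$ by at most $b^2\delta_i^2/8-I_i(\sigma)$. Convexity of relative entropy now gives
\[
\KL(\sigma_{t+1}\|\mu)\le\KL(\sigma_t\|\mu)+b^2\bar\delta^2-\frac1n\sum_iI_i(\sigma_t).
\]
The stationary claim is immediate. For the other claim, sum over $t$ and use $\KL(\sigma_0\|\mu)\le n(b+\log q)$.
\end{proof}

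The second lemma passes from single agents to blocks. Its proof is the cutwidth argument of \cite{bkmp}.

\begin{lemma}
\label{lem:block}
For each block $B$ and each $f:\ac\to\R$, we have $\Var_Bf\le|B|e^{4b\kappa}\sum_{i\in B}\mu_B(\Var_if)$.
\end{lemma}
\begin{proof}
Fix $a_{-B}$, and let $\pi$ be the conditional law on $B$. Join $x$ to $y$ by changing coordinates in the order of the block. Just before coordinate $i$ changes, the state is $z=(y_{<i},x_{\ge i})$. Let $\bar z=(x_{<i},y_{\ge i})$. The map $(x,y)\mapsto(z,\bar z)$ is a bijection, and condition (ii) gives $\pi(x)\pi(y)\le e^{2b\kappa}\pi(z)\pi(\bar z)$. By Cauchy--Schwarz,
\[
\Var_\pi f\le\frac{|B|e^{2b\kappa}}2\sum_{i\in B}\sum_{z}\sum_{c\in\ac_i}\pi(z)\,\pi(a_i=c)\,\big(f(z)-f(c,z_{-i})\big)^2.
\]
Every conditional probability $\pi(c\mid z_{-i})$ lies between $e^{-b}/|\ac_i|$ and $e^{b}/|\ac_i|$. Hence $\pi(a_i=c)\le e^{2b}\pi(c\mid z_{-i})$, and the claim follows because $\kappa\ge1$.
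\end{proof}

Let $g_B(a)=\max_{x}\w(x,a_{-B})-\w(a)$, which lies in $[0,|B|]$. A term inside one block contributes equally to $\w(\aopt)-\w(a)$ and to $\sum_B\big(\w(\aopt_B,a_{-B})-\w(a)\big)$. For any other term, the two contributions differ by at most $(|e|+1)\omega_e$. Therefore
\begin{equation}
\label{eq:blocks}
\w(\aopt)-\w(a)\le\frac{2n}\ell+\sum_Bg_B(a).
\end{equation}
A Gibbs distribution maximizes $b\,\Ex\w$ plus entropy, so $\mu_B(g_B)\le|B|\log q/b$.

Given $\sigma$, put $f=\sqrt{\sigma/\mu}$. Any probability density $\phi$ satisfies $\Var\sqrt\phi\le-2\log\Ex\sqrt\phi\le\Ex[\phi\log\phi]$, by Jensen's inequality. Applying this conditionally on $a_{-i}$ gives $\mu(\Var_if)\le I_i(\sigma)$. Since $f^2\le2(\mu_Bf)^2+2(f-\mu_Bf)^2$ and $\mu\big((\mu_Bf)^2\big)\le1$, Lemma~\ref{lem:block} yields
\[
\sigma(g_B)=\mu(f^2g_B)\le\frac{2|B|\log q}b+2|B|\,\mu(\Var_Bf)\le\frac{2|B|\log q}b+2\ell^2\kappa^2e^{4b\kappa}\sum_{i\in B}I_i(\sigma).
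\]
Insert this in Eq.~\eqref{eq:blocks}, average over time, and apply Lemma~\ref{lem:entropy}.
\end{proof}

The factor $e^{4b\kappa}$ makes the resulting guarantee only logarithmic in the misalignment. Our main results show that this is the true behavior. From now on, $\delta\in[0,1/2]$ and $T\in\{2,3,\dots,\infty\}$ are such that
\[
\Lambda=\log\min\{1/\delta,T\}<\infty.
\]

\begin{thm}
\label{thm:profile}
There are absolute constants $c,C>0$ with the following property. Let $\kappa$ be any width profile, and let $\ell^*$ be the largest integer $\ell\ge1$ with $\ell\kappa(\ell)\le\Lambda$, or $\ell^*=1$ if there is none.
\begin{enumerate}
\item[(a)] For $b=\max\{1,\lfloor\ell^*/8\rfloor\}$, every $\delta$-misaligned game with profile $\kappa$ has $\Loss_T(\G,b)\le C\log q/\ell^*$.
\item[(b)] For every $b>0$, some $\delta$-misaligned game with profile $\kappa$ has $\Loss_T(\G,b)\ge c/\ell^*$. This game has at most $256$ actions per agent and is on a graph of degree at most $C$.
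\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:lattice}
Fix $d\ge2$ and $q\ge256$. For every $b>0$, the supremum of $\Loss_T(\G,b)$ over $\delta$-misaligned games on finite subgraphs of $\Z^d$ is
\[
\Theta\Big(\min\Big\{1,\ \frac1b+\Big(\frac b\Lambda\Big)^{1/(d-1)}\Big\}\Big),
\]
with constants depending only on $d$ and $q$. The same formula with $d=2$ holds for games on planar graphs. The upper bounds hold for all $q\ge2$.
\end{thm}

\begin{proof}[Proof of the upper bounds]
Both $\delta^2$ and $1/T$ are at most $e^{-\Lambda}$.

In Theorem~\ref{thm:profile} we may assume $\ell^*\ge8$, since the loss is at most $1$. Apply Eq.~\eqref{eq:upper} with $\ell=b$. Then $\ell\kappa(\ell)\le\Lambda/8$, so the last term is $O(\Lambda^4e^{-\Lambda/2}\log q)$. This is $O(\log q/\ell^*)$ because $\ell^*\le\Lambda$.

In Theorem~\ref{thm:lattice}, Lemma~\ref{lem:geom} gives a profile $A\ell^{d-1}$ for a constant $A\ge1$. We may assume $1\le b\le\Lambda/(8A)$, since otherwise the stated bound is of order $1$. Take $\ell=\lfloor(\Lambda/(8Ab))^{1/(d-1)}\rfloor$. Then $4b\kappa(\ell)\le\Lambda/2$, and the last term of Eq.~\eqref{eq:upper} is $O(\Lambda^6e^{-\Lambda/2})=O(1/b)$.
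\end{proof}

The lower bounds are proved in Section~\ref{sec:lower}. Taking $\kappa\equiv\infty$ and $T=\infty$ in Theorem~\ref{thm:profile}(b) gives the following.

\begin{cor}
\label{cor:degree}
There are absolute constants $c,C>0$ such that, for every $\delta>0$ and $b>0$, some $\delta$-misaligned game with at most $256$ actions per agent, on a graph of degree at most $C$, has $\Loss_\infty(\G,b)\ge c$.
\end{cor}

By comparison, aligned agents have $\Loss_\infty\le\log q/b$ on every network. For large $b$, the worst-case stationary loss on bounded-degree graphs is therefore discontinuous at $\delta=0$. On lattices, Theorem~\ref{thm:lattice} shows that a rationality of order $\Lambda^{1/d}$ is best, with a loss of order $\Lambda^{-1/d}$. Reducing the noise much further is harmful, and the worst-case loss is a constant once $b\ge\Lambda$. The case $\delta=0$ is also informative: aligned agents need $\exp(\Theta(\varepsilon^{-d}))$ updates each to guarantee a small loss $\varepsilon$.

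\section{Large Losses From Small Misalignment}
\label{sec:lower}

In a weighted graph on $V$, let $\cut(S)$ be the weight of the edges leaving $S$. Call the graph \emph{$\ell$-expanding} if $\cut(S)\ge\frac4\ell|V|\Var(1_S)$ for all $S\subseteq V$, where the variance is under the uniform distribution. A path on $\ell$ vertices with unit weights is $\ell$-expanding. A Cartesian product of $\ell$-expanding graphs is $\ell$-expanding: apply the inequality on each fiber, and use $\Var f\le\Ex\Var_1f+\Ex\Var_2f$ for product measures.

Fix constants $\Delta$ and $C_0$. An \emph{$\ell$-section} is an $\ell$-expanding graph $X$ with $H\ge1$ vertices, degrees at most $\Delta$, and edge weights in $(0,1]$, together with an ordering in which every prefix has cut at most $C_0H/\ell$. A \emph{tube} over $X$ is the product of $X$ with a unit-weight path on $M\ell$ vertices. We write $\lambda_{uv}$ for its edge weights. The copies of $X$ are \emph{layers}, and the $H$ copies of the path are \emph{rails}. The tube is divided into \emph{cells} $Q_1,\dots,Q_M$ of $\ell$ consecutive layers, so $n=M\ell H$. Each cell is $\ell$-expanding. Thus a set $S$ containing a fraction $p$ of a cell satisfies, within that cell,
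\begin{equation}
\label{eq:iso}
\cut(S)\ge4Hp(1-p).
\end{equation}

\begin{prop}
\label{prop:tube}
There are $c_1>0$ and $C_1\ge\max\{2,C_0\}$, depending only on $\Delta$ and $C_0$, with the following property. Let $X$ be an $\ell$-section, and suppose that
\begin{equation}
\label{eq:regime}
\ell\ge C_1,\qquad b\ge C_1\ell,\qquad bH\ge C_1\Lambda.
\end{equation}
Then some $\delta$-misaligned game on a tube over $X$ has $\Loss_T(\G,b)\ge c_1/\ell$. It has at most $256$ actions per agent, and the term on edge $uv$ has weight $\lambda_{uv}/(\Delta+4)$.
\end{prop}

The idea is as follows. Actions are positions on a clock, and the agents in a cell are rewarded for agreeing, so each cell has a stable phase. A unit phase difference between neighboring cells is costly, and we think of it as a particle. Turning a cell moves a particle by one step. Creating or destroying a particle in the interior is much harder, because some phase difference must go far around the clock. The misalignment pushes particles very weakly toward the middle of the tube. Over many cells these pushes add up to more than the cost of a particle, and the middle fills up.

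\begin{proof}
Put $Z=2(\Delta+4)$ and $\gamma=b/Z$. We will specify a cost $E\ge0$ with minimum $0$, to which each edge $uv$ contributes between $0$ and $2\lambda_{uv}$ and each vertex between $0$ and $1$. Then $\w=\text{const}-E/Z$ has the form of Eq.~\eqref{eq:welfare} with the stated weights, and $\w(\aopt)-\w=E/Z$. Throughout, $C_1$ is taken sufficiently large.

\medskip\noindent\emph{The case $\Lambda=\log T$.}
Use one cell, actions $\{0,1\}$, and $\ui=\w$. Let $E=\cut(S)+|S|/(4\ell)$, where $S$ is the set of agents playing $0$. Start from the all-zero profile $a^0$, whose cost is $H/4$. Reversibility gives $\Pr(a^t=a)\le e^{-\gamma(E(a)-H/4)}$. By Eq.~\eqref{eq:iso}, every profile with $|S|=\lceil n/2\rceil$ costs at least $3H/4$. The probability of visiting one within $nT$ steps is at most $nT2^ne^{-\gamma H/2}$, which is at most $1/2$ by Eq.~\eqref{eq:regime}. Until such a visit, $E\ge H/8$. Hence $\Loss_T\ge1/(16Z\ell)$.

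\medskip\noindent\emph{The case $\Lambda=\log(1/\delta)$.}
It suffices to bound $\Loss_\infty$ from below. Set
\[
q=256,\qquad\epsilon=\frac1{32q^2},\qquad J=\epsilon H,\qquad M=6\lceil H/\delta\rceil,\qquad N=q^{\ell H}.
\]
We may assume that $C_0/\ell\le\epsilon$ and $2/\ell\le\epsilon$. The actions are the elements of $\Z_q$. Write $|y|$ for the cyclic distance from $y$ to $0$, and let $\rho(y)=\max\{2|y|-1,0\}$. This function is $2$-Lipschitz and satisfies $\rho(y)\ge|y|$. Define the following sums over edges:
\[
P_k=\sum_{uv\subseteq Q_k}\lambda_{uv}1[a_u\ne a_v],\qquad
D_k=\sum_{uv\subseteq Q_k}\lambda_{uv}|a_u-a_v|,\qquad
R_k=\sum_{uv:\,u\in Q_k,\,v\in Q_{k+1}}\rho(a_v-a_u).
\]
The cost is
\[
E=\sum_{k=1}^M(P_k+8\epsilon D_k)+\epsilon\sum_{k=1}^{M-1}R_k.
\]

The \emph{phase} $\theta(x)$ of a cell configuration $x$ is a minimizer of $\sum_u|x_u-\theta|$. We break ties so that $\theta(x+c)=\theta(x)+c$, which is possible because shifts act freely on configurations. Let $\theta_k$ be the phase of $Q_k$, and put $\theta_{M+1}=0$. Set $\xi_k=a_{Q_k}-\theta_k$ and $\eta_k=\theta_{k+1}-\theta_k$. Profiles correspond bijectively to sequences of \emph{coordinates}
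\[
(\xi_1,\eta_1,\xi_2,\eta_2,\dots,\xi_M,\eta_M),
\]
where each $\xi_k$ has phase $0$. Both $P_k$ and $D_k$ depend only on $\xi_k$, and $R_k$ depends only on $(\xi_k,\eta_k,\xi_{k+1})$.

\begin{lemma}
\label{lem:cell}
Let $x$ be a cell configuration with sums $P$ and $D$, and let $x'$ differ from $x$ in at most one action.
\begin{enumerate}
\item[(a)] If $\theta(x')\ne\theta(x)$, then $P\ge H-J$.
\item[(b)] On every layer, $\sum_u|x_u-\theta(x')|\le2D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An action played by a strict majority is the unique minimizer in the definition of the phase. So if the phase changes, every action $c$ has frequency $p_c\le\frac12+\frac1{\ell H}$ in $x$. Applying Eq.~\eqref{eq:iso} to each action gives $P\ge2H\sum_cp_c(1-p_c)\ge H-2/\ell\ge H-J$.

(b) The cyclic distance between two points is the number of the $q/2$ bisections of $\Z_q$ into two arcs that separate them. Apply Eq.~\eqref{eq:iso} to each bisection. For independent uniform agents $u,v$ of the cell, this gives
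\[
D\ge2H\,\Ex|x_u-x_v|\ge2H\,\Ex|x_u-\theta(x)|.
\]
So the layer sums of $|x_u-\theta(x)|$ average at most $D/2$. If $\theta(x')\ne\theta(x)$, minimality of $\theta(x')$ gives $\sum_u|x_u-\theta(x')|\le\sum_u|x_u-\theta(x)|+q$ over the cell, and (a) gives $q/\ell\le P/2\le D/2$. In either case, the layer sums of $|x_u-\theta(x')|$ average at most $D$. Any two of them differ by at most $D$, by the triangle inequality along the rails.
\end{proof}

Since $\rho$ is $2$-Lipschitz, part (b) shows that replacing $\xi_k$ by $0$ changes each of $R_{k-1}$ and $R_k$ by at most $4D_k$. In particular,
\begin{equation}
\label{eq:face}
R_k\ge H\rho(\eta_k)-4(D_k+D_{k+1}).
\end{equation}
Part (b) also shows that Eq.~\eqref{eq:face} remains valid if $\eta_k$ alone is evaluated at a profile that differs in one action.

We next describe the distributions that the misalignment will imitate. Let $g:\Z_q\to\R$ be the triangle wave with $g(y)=y$ for $-q/4\le y\le q/4$ and $g(y)=q/2-y$ for $q/4\le y\le3q/4$. It is $1$-Lipschitz. Let $m_k=3\min\{k,M-k\}/M$, which lies in $[0,3/2]$. For $s\in[0,1]$, define
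\[
F=J\sum_{k=1}^{M-1}m_k\,g(\eta_k),\qquad E_s=E-sF,\qquad\nu_s\propto e^{-\gamma E_s}.
\]
Replacing $\xi_k$ by $0$ leaves $F$ unchanged, removes $P_k+8\epsilon D_k$, and adds at most $8\epsilon D_k$. Therefore
\begin{equation}
\label{eq:clean}
\text{replacing $\xi_k$ by $0$ never increases $E_s$.}
\end{equation}

The next three lemmas show that $\nu_1$ is costly, that $F$ rarely varies by more than $\delta$ under one move, and that the dynamics associated with $\nu_s$ relax before such an exception is likely to occur.

\begin{lemma}
\label{lem:costly}
We have $\nu_1(E<JM/12)\le1/24$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:face}, $E\ge J\sum_{k<M}|\eta_k|\ge\frac23F$, and so $E_1\ge-E/2$. Thus $E<JM/12$ implies $E_1>-JM/24$. Now take all $\xi_k=0$, with $\eta_k=1$ where $m_k>1$ and $\eta_k=0$ elsewhere. This profile has $E_1=-J\sum_k\max\{m_k-1,0\}=-JM/12$. There are $N^M$ profiles, so the probability is at most $(Ne^{-\gamma J/24})^M$. This is at most $1/24$ because $b\ge C_1\ell$.
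\end{proof}

Call $(i,a_{-i})$ \emph{safe} if $F(\cdot,a_{-i})$ varies by at most $\delta$. Let $\mathcal B$ be the set of profiles $a$ for which some $(i,a_{-i})$ is unsafe.

\begin{lemma}
\label{lem:safe}
For all $s\in[0,1]$, we have $\nu_s(\mathcal B)\le MN^5e^{-\gamma(H+29J)}$.
\end{lemma}
\begin{proof}
Let $i\in Q_k$. Its action affects $F$ only through $\theta_k$. Note that $J\cdot\frac3M\cdot\frac q2\le\delta$. Since $m_1=m_{M-1}=3/M$, agents in the two end cells are always safe. Suppose that $1<k<M$, and that $|\eta_{k-1}|$ and $|\eta_k|$ are below $q/4$ for every choice of $a_i$. Then the integer $g(\eta_{k-1})+g(\eta_k)$ lies in $(-q/2,q/2)$ and is congruent to $\theta_{k+1}-\theta_{k-1}$, so it does not depend on $a_i$. Since $|m_k-m_{k-1}|=3/M$, the pair $(i,a_{-i})$ is again safe.

If $(i,a_{-i})$ is unsafe, it follows that $1<k<M$, that $\theta_k$ depends on $a_i$, and that some $a'=(a_i',a_{-i})$ has $|\eta_l(a')|\ge q/4$ for an $l\in\{k-1,k\}$. Lemma~\ref{lem:cell}(a) gives $P_k(a)\ge H-J$. For $l\in\{k-1,k\}$, let $t_l=\max\{|\eta_l(a)|,|\eta_l(a')|\}$. Both versions of Eq.~\eqref{eq:face}, together with $sm_lg(\eta_l(a))\le\frac32t_l$, give at the profile $a$
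\[
\epsilon R_l-sJm_lg(\eta_l)\ge J(t_l/2-1)-4\epsilon(D_l+D_{l+1}).
\]

Obtain $\hat a$ from $a$ by setting $\xi_{k-1},\eta_{k-1},\xi_k,\eta_k,\xi_{k+1}$ to zero. The two outer sums $R_{k-2}$ and $R_{k+1}$, if present, rise by at most $4D_{k-1}$ and $4D_{k+1}$. The terms $8\epsilon D$ of the three cells absorb all of these errors, so
\[
E_s(a)-E_s(\hat a)\ge H-J+J(q/8-2)=H+29J.
\]
For each $k$, the map $a\mapsto\hat a$ is at most $N^5$-to-one. Summing over $k$ proves the claim.
\end{proof}

Let $K_s$ be the transition kernel that selects a uniform agent and resamples its action from $\nu_s$, given the other actions. It is reversible. As an average of orthogonal projections, it has nonnegative spectrum. Below, $C$ denotes absolute constants.

\begin{lemma}
\label{lem:gap}
For all $s\in[0,1]$, the inverse spectral gap of $K_s$ is at most $(MN)^Ce^{\gamma(H+28J)}$.
\end{lemma}
\begin{proof}
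We construct paths of single-agent moves. To \emph{sweep} a cell to $c$ is to set its actions to $c$ layer by layer, following the ordering of $X$ within each layer. At every moment, the cut of the swept set inside the cell consists of at most one edge per rail and layer edges of total weight at most $C_0H/\ell\le J$.

\emph{Step 1: cleaning a cell.} We claim that $\xi_k$ can be replaced by $0$ in at most $2\ell H$ moves, with $E_s$ never more than $H$ above its initial value. Let $P,D,\theta$ be the initial values for the cell. Sweep the cell to the most common action $c$ of its first layer. Overwriting an initial segment of a rail adds at most one disagreement, and it adds none if the rail starts with $c$. So $P_k\le P+(1-1/q)H+J$ during this sweep.

If $c\ne\theta$, sweep again, this time to $\theta$. In this case at least half of the first layer initially differs from $\theta$. Lemma~\ref{lem:cell}(b) then gives $D\ge H/4$, and hence $P\ge H/(2q)$. During the second sweep, $P_k\le H+J\le P+(1-\frac1{2q})H+J$.

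Throughout both sweeps, $8\epsilon D_k$ exceeds its initial value by at most $8qJ$, the two adjacent terms $\epsilon R$ by at most $2qJ$ in total, and $-sF$ by at most $2qJ$. The claim follows because $J+12qJ\le H/(2q)$.

\emph{Step 2: turning a cell.} Let $y'$ be obtained from a profile $y$ by adding $1$, or $-1$, to all actions in one cell. Join $y$ to $y'$ by cleaning the cell, sweeping it to the adjacent value, and reversing the cleaning path of $y'$. By Eq.~\eqref{eq:clean}, the middle sweep starts at a value at most $E_s(y)$. During that sweep the cell has $P=D\le H+J$, and its phase is one of the two values present. So $E_s$ rises by at most $(H+J)+16J+4J+3J$, from $P$, $D$, $R$, and $F$ respectively. The whole path has at most $5\ell H$ moves and satisfies
\[
E_s\le\max\{E_s(y),E_s(y')\}+H+24J.
\]

\emph{Step 3: resetting three coordinates.} Let $1\le k<M$. When $\xi_k=\xi_{k+1}=0$, the coordinate $\eta_k$ enters $E_s$ only through $J(\rho(\eta_k)-sm_kg(\eta_k))$. Since $sm_k\le3/2$, this expression decreases with each unit step toward $0$ from $|\eta_k|\ge2$, and also with the step from $-1$ to $0$. So it has a minimizer $\eta_k^*\in\{0,1\}$ that can be reached from any value in at most $q$ unit steps, none of which increases it. Put $\eta_M^*=0$, noting that $E_s$ does not depend on $\eta_M$. For $0\le k\le M$, let $\Pi_kh$ be the profile $h$ with $(\xi_k,\eta_k,\xi_{k+1})$ reset to $(0,\eta_k^*,0)$, ignoring coordinates that do not exist.

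To go from $h$ to $\Pi_kh$, clean cells $k$ and $k+1$, and then make these unit steps. Each unit step is carried out by turning cells $1,\dots,k$ in order, all in the same direction. Once the first $m$ cells have turned, the profile differs from the one at the start of the step only by a unit change of $\eta_m$. Such a change alters $E_s$ by at most $2J+\frac32J$. By Steps 1 and 2, the resulting path has at most $6qn$ moves and satisfies
\begin{equation}
\label{eq:height}
E_s\le E_s(h)+H+28J.
\end{equation}
While cell $m$ is being modified, the current profile agrees with $h$ in all coordinates except possibly $\xi_k,\eta_k,\xi_{k+1},\eta_{m-1},\xi_m,\eta_m$. So, for fixed $k$, each profile lies on at most $MN^6$ of these paths. We erase any loops.

\emph{Step 4: comparison.} Given profiles $a,a'$ and $1\le k\le M$, let $h_k$ have the coordinates of $a'$ before $\xi_k$, the value $\xi_k=0$, and the coordinates of $a$ after $\xi_k$. Put $h_0=a$ and $h_{M+1}=a'$. Define $\bar h_k$ by exchanging the roles of $a$ and $a'$. With $\xi_k$ fixed, $E_s$ is the sum of a function of the earlier coordinates and a function of the later ones. So Eq.~\eqref{eq:clean} gives $\nu_s(a)\nu_s(a')\le\nu_s(h_k)\nu_s(\bar h_k)$. The map $(a,a')\mapsto(h_k,\bar h_k)$ is at most $N^2$-to-one, and $\Pi_kh_k=\Pi_kh_{k+1}$. Telescoping $f(a)-f(a')$ through these profiles and applying Cauchy--Schwarz gives
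\[
\Var_{\nu_s}f\le2(M+1)N^2\sum_{k=0}^M\sum_h\nu_s(h)\big(f(h)-f(\Pi_kh)\big)^2.
\]
Apply Cauchy--Schwarz again along the paths of Step 3, and use Eq.~\eqref{eq:height}. Since $q\le N$ and $n\le MN$, we obtain
\[
\Var_{\nu_s}f\le(MN)^Ce^{\gamma(H+28J)}\sum_{y,y'}\min\{\nu_s(y),\nu_s(y')\}\big(f(y)-f(y')\big)^2,
\]
where $y$ and $y'$ differ in one action. If that action belongs to agent $i$, the summand is at most $2\nu_s(y_{-i})\Var_{\nu_s}(f\mid y_{-i})$. The Dirichlet form of $K_s$ is $\frac1n\sum_i\Ex_{\nu_s}\Var_{\nu_s}(f\mid a_{-i})$, so the last sum is at most $2q^2n$ times this form. The lemma follows.
\end{proof}

\noindent\emph{Steering with time-dependent errors.}
A reversible chain with nonnegative spectrum, spectral gap $\zeta$, and stationary law $\nu$ satisfies $K^t(a,a')/\nu(a')\le1+e^{-\zeta t}/\min\nu$ \cite[Ch.~12]{lp}. The function $F$ varies by at most $n$, and $\log(1/\min\nu_s)\le n(2b+\log q)$. By Lemma~\ref{lem:gap}, there is an integer $\tau\le(bMN)^Ce^{\gamma(H+28J)}$ such that $K_s^\tau(a,\cdot)\le2\nu_s$ for all $s$ and $a$. Let $L=\lceil\gamma n\rceil$, so that $\nu_{(r-1)/L}\le3\nu_{r/L}$ for $1\le r\le L$.

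Consider an \emph{ideal round} of $2L\tau$ steps, started at any profile. It applies $K_{r/L}$ for $\tau$ steps for each $r=0,\dots,L-1$ in turn, and then applies $K_1$ for $L\tau$ steps. Every stage after the first starts from a law that is at most $6\nu_s$, where $s$ is the parameter of that stage. This bound persists during the stage because $\nu_s$ is invariant under $K_s$.

In a \emph{real round}, the selected agent follows log-linear learning with utility $\w+sF/Z$ if $(i,a_{-i})$ is safe, and with utility $\w$ otherwise. The error in its utility therefore varies by at most $\delta$ over its actions. The two rounds have the same transitions during the first stage. Afterward, they can be coupled to agree until the ideal round visits $\mathcal B$. By Lemma~\ref{lem:safe}, the probability of such a visit is at most
\[
12L\tau\max_s\nu_s(\mathcal B)\le(bMN)^Ce^{-\gamma J}\le\frac14.
\]
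For the last inequality, note that $\gamma J=\epsilon bH/Z$, while
\[
\log(bMN)\le\log b+\log(12H)+\Lambda+\ell H\log q.
\]
By Eq.~\eqref{eq:regime}, the right side is an arbitrarily small fraction of $bH$ when $C_1$ is large.

By Lemma~\ref{lem:costly}, at each time in its second half the ideal round has $E<JM/12$ with probability at most $1/4$. At each such time, the real round thus has $E\ge JM/12$ with probability at least $1/2$. Repeating real rounds gives a long-run average expected cost of at least $JM/48$.

\medskip\noindent\emph{Removing the time dependence.}
Consider the following Markov decision process. Its states are the pairs $(i,a_{-i})$. A control is an error vector on $\ac_i$: either zero or, at a safe pair, one of the vectors $\frac r{LZ}F(\cdot,a_{-i})$ with $0\le r\le L$. Agent $i$ makes a log-linear choice using $\w$ plus this error. The reward is the expected cost of the resulting profile, and the next agent is then drawn uniformly.

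There are finitely many states and controls, and every stationary policy gives an irreducible chain. In such a process, some deterministic stationary policy maximizes the long-run average reward among all policies, including time-dependent ones \cite[Ch.~8]{put}. This policy assigns one error vector to each pair $(i,a_{-i})$, so it defines fixed $\delta$-misaligned utilities $\ui$. Their stationary cost is at least $JM/48$, since repeating real rounds is an admissible policy. Hence $\Loss_\infty\ge JM/(48Zn)=\epsilon/(48Z\ell)$.
\end{proof}

It remains to choose the section. We will also use the game with one aligned agent and two actions, of welfare $0$ and $\min\{1,1/b\}$. It belongs to every class under consideration, and it has
\begin{equation}
\label{eq:thermal}
\Loss_T\ge\Loss_\infty\ge\tfrac14\min\{1,1/b\}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lattice}]
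For $\ell\ge2$, let $X$ be the grid $\{1,\dots,\ell\}^{d-1}$ with unit weights, so that $H=\ell^{d-1}$. It is $\ell$-expanding, and its lexicographic prefixes have cut at most $1+\ell+\dots+\ell^{d-2}\le2H/\ell$. So it is an $\ell$-section with $\Delta=2d$ and $C_0=2$. Its tubes are subgraphs of $\Z^d$, and they are planar when $d=2$.

Take $\ell=\lceil\max\{C_1,(C_1\Lambda/b)^{1/(d-1)}\}\rceil$. If $b\ge C_1\ell$, Proposition~\ref{prop:tube} gives a loss of $\Omega(1/\ell)$. Otherwise Eq.~\eqref{eq:thermal} does. Finally, $1/\ell=\Omega(\min\{1,(b/\Lambda)^{1/(d-1)}\})$, and Eq.~\eqref{eq:thermal} supplies the term $1/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(b)]
We use expanders of every size. There are absolute constants $\Delta$ and $\chi>0$ such that, for every $H\ge1$, some graph $X$ on $H$ vertices has degrees at most $\Delta$ and at least $\chi\min\{|S|,H-|S|\}$ edges leaving each set $S$; see \cite{alon}, and use a path for bounded $H$. For $\ell\ge4/\chi$, give every edge the weight $4/(\chi\ell)$. Then $X$ is $\ell$-expanding, and its total weight is at most $2\Delta H/(\chi\ell)$. So it is an $\ell$-section with $C_0=2\Delta/\chi$.

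Let $\ell_1=\ell^*+1$, so that $\ell_1\kappa(\ell_1)>\Lambda$. Put
\[
H=\lfloor\min\{\kappa(\ell_1),1+\Lambda\}\rfloor,\qquad\ell=\lceil\max\{C_1,8/\chi\}\rceil\,\ell_1.
\]
Then $\ell H\ge2\ell_1H\ge\Lambda$ and $\ell=O(\ell^*)$. If $b<C_1\ell$, use Eq.~\eqref{eq:thermal}. Otherwise Eq.~\eqref{eq:regime} holds, and Proposition~\ref{prop:tube} gives a game of degree at most $\Delta+2$ with loss $\Omega(1/\ell^*)$.

We check that this game is $(r,\kappa(r))$-decomposable for every integer $r\ge1$. Cutting all rails after every $r$ layers separates at most $n/r$ edges, which contribute at most $n/(2r)$ to the sum in condition (i). If $r\ge\ell_1$, take the resulting slabs as blocks. They have at most $rH\le r\kappa(r)$ agents. In the sweeping order, the terms split by a prefix have weight at most $(H+C_0H/\ell)/4\le\kappa(r)$. If $r<\ell_1$, take the individual rail segments as blocks. They have at most $r$ agents, and each prefix splits at most one term. The layer edges add at most $4n/(\chi\ell)\le n/(2r)$ to the sum in (i).
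\end{proof}

\section{Conclusion}
\label{sec:conc}

We have determined, up to constant factors, how network geometry limits the worst-case welfare of log-linear learning among misaligned agents with bounded influence and a fixed, sufficiently large number of actions. For planar and lattice interactions, small misalignment permits a small loss per agent regardless of the size of the system, but the required precision grows like $\varepsilon^{-d}$ bits. With only a degree bound, no fixed precision is enough. Our lower bounds use $256$ actions and errors that may depend on the whole joint action. We do not know whether the same rates are forced with two actions, or by errors confined to the individual terms, as in Examples~\ref{ex:env} and~\ref{ex:radio}. We also make no claim that other learning rules obey these lower bounds.

\begin{thebibliography}{99}
\bibitem{blume} L.~E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games and Economic Behavior}, vol.~5, 1993.
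\bibitem{ms} J.~R. Marden and J.~S. Shamma, ``Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation,'' \emph{Games and Economic Behavior}, vol.~75, 2012.
\bibitem{kcm} R.~Konda, R.~Chandan, and J.~R. Marden, ``Quality of non-convergent best response processes in multi-agent systems through sink equilibrium,'' arXiv preprint, 2024.
\bibitem{gmv} M.~Goemans, V.~Mirrokni, and A.~Vetta, ``Sink equilibria and convergence,'' in \emph{Proc. FOCS}, 2005.
\bibitem{cop} O.~Candogan, A.~Ozdaglar, and P.~A. Parrilo, ``Dynamics in near-potential games,'' \emph{Games and Economic Behavior}, vol.~82, 2013.
\bibitem{mok} A.~Maddux, R.~Ouhamma, and M.~Kamgarpour, ``Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games,'' arXiv:2405.15497, 2024.
\bibitem{bbm} P.~N. Brown, H.~P. Borowski, and J.~R. Marden, ``Are multiagent systems resilient to communication failures?'' arXiv:1710.08500, 2017.
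\bibitem{lsz} N.~Lin, A.~Smith, and Y.~Q. Zhao, ``Second-order perturbation bounds for Gibbs samplers under strong spatial mixing,'' arXiv:2609.13495, 2026.
\bibitem{mosa} A.~Montanari and A.~Saberi, ``The spread of innovations in social networks,'' \emph{Proc. National Academy of Sciences}, vol.~107, 2010.
\bibitem{hrt} T.~Hutchcroft, O.~Rospuskova, and O.~Tamuz, ``Local coordination and the geometry of social networks,'' arXiv:2602.12571, 2026.
\bibitem{holley} R.~Holley, ``Free energy in a Markovian model of a lattice spin system,'' \emph{Communications in Mathematical Physics}, vol.~23, 1971.
\bibitem{lmrrw} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu, ``Locally stationary distributions: A framework for analyzing slow-mixing Markov chains,'' arXiv:2405.20849, 2024.
\bibitem{bkmp} N.~Berger, C.~Kenyon, E.~Mossel, and Y.~Peres, ``Glauber dynamics on trees and hyperbolic graphs,'' \emph{Probability Theory and Related Fields}, vol.~131, 2005.
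\bibitem{lt} R.~J. Lipton and R.~E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM Journal on Computing}, vol.~9, 1980.
\bibitem{dps} A.~De~Masi, E.~Presutti, and E.~Scacciatelli, ``The weakly asymmetric simple exclusion process,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~25, 1989.
\bibitem{js} M.~Jerrum and A.~Sinclair, ``Approximating the permanent,'' \emph{SIAM Journal on Computing}, vol.~18, 1989.
\bibitem{lp} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.
\bibitem{put} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{alon} N.~Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol.~41, 2021.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{lemma}
\label{lem:geom}
\begin{enumerate}
\item[(a)] Suppose that the agents lie in $\R^d$, with at most $\Delta$ in any closed unit cube, and that every term has diameter at most $1$. Then $\kappa(\ell)=\Delta d^d\ell^{d-1}$ is a width profile. This includes games on subgraphs of $\Z^d$.
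\item[(b)] Games on planar graphs have profile $A\ell$ for an absolute constant $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Partition space by a uniformly shifted grid of cubes of side $d\ell$. Each term is cut with probability at most $1/\ell$. Since $\sum_e|e|\omega_e\le n$, some shift satisfies condition (i). Each block has at most $\Delta(d\ell)^d$ agents. Order them by their first coordinate. Every term split by a given prefix contains an agent of the block in one fixed slab of thickness $1$. That slab contains at most $\Delta(d\ell)^{d-1}$ agents of the block, which gives (ii).

(b) We use two facts from \cite{lt}. A planar graph on $r$ vertices has a separator of size $O(\sqrt r)$ whose removal leaves two mutually nonadjacent parts, each of size at most $2r/3$. Also, for every $r\ge1$, removing $O(n/\sqrt r)$ vertices from a planar graph on $n$ vertices leaves components of size at most $r$.

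Apply the second fact with $r$ a sufficiently large multiple of $\ell^2$, and make each removed vertex a block by itself. Each removed vertex contributes at most $2$ to the sum in (i), so (i) holds. Order each remaining component recursively, listing a separator first and then its two parts. Every edge leaving a prefix meets a separator on one branch of this recursion. The bounds on their sizes decrease geometrically and sum to $O(\sqrt r)=O(\ell)$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex1}]
Each site $r$ gives a term of weight $v_r$ on the set $e_r$ of sensors that can cover it. This set has diameter at most $1$, so Lemma~\ref{lem:geom}(a) gives the profile $4\Delta\ell$. Also, $\delta_i\le\sum_{r:\,i\in e_r}|v_r^i-v_r|$, and Minkowski's inequality gives $\Ex\delta_i^2\le\delta^2$. The right side of Eq.~\eqref{eq:upper} is affine in $\bar\delta^2$. We may therefore take expectations and repeat the proof of Theorem~\ref{thm:profile}(a). Here $\Lambda=\log(1/\delta)$ and $\ell^*=\max\{1,\lfloor\sqrt{\Lambda/(4\Delta)}\rfloor\}$.
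\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex2}]
Each pair $\{j,k\}$ gives a term of weight $w_{jk}+w_{kj}$. Every estimate of this weight has relative error at most $\alpha^{-1}-1$, so the game is $\delta$-misaligned. Since $p>3$, the integer
\[
B=\Big\lceil2A\sum_{x\in\Z^2\setminus\{0\}}\|x\|_1\,|x|^{-p}\Big\rceil
\]
is finite. Partition $\Z^2$ by a uniformly shifted grid of squares of side $B\ell$. A pair with displacement $x$ is cut with probability at most $\|x\|_1/(B\ell)$, so some shift satisfies condition (i). In lexicographic order within a square, at most $B\ell\|x\|_1$ pairs with displacement $x$ are split by any prefix. The total split weight is thus at most $B^2\ell$, and each block has at most $B^2\ell^2$ agents. Hence $B^2\ell$ is a width profile, and Theorem~\ref{thm:profile}(a) applies.
\end{proof}

\end{document}
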